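# Central subspaces of distributional and quantile treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract**: The conditional average treatment effect can depend on fewer linear indices than the outcomes do. We ask whether this saving extends to distributional and quantile treatment effects. For outcomes with finite means, the two effect curves together determine both potential outcome distributions wherever the treatment acts. If it acts at almost every quantile, every prognostic direction therefore modifies at least one of the two effects. We find all possible configurations of the central subspaces of the two outcomes and the two effects. They are the direct sums of explicit blocks of at most three indices. When the outcome is bounded and the quantile effect has a positive lower bound, a stable recursion recovers the outcome distributions from the effects. If each effect has $d$ indices and smoothness $s<d$, the outcome regressions can then be estimated at the $d$-dimensional minimax rate, although they may have $2d$ indices.

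*Key words*: effect modification; four-subspace problem; minimax rate; prognostic covariate; sufficient dimension reduction.

## 1 Introduction

Clinical and policy studies often distinguish covariates that predict the outcome from covariates that change the effect of treatment. The distinction matters most when there are many covariates, because the second group may be much smaller than the first. Interest also extends beyond means to the distributional effect, a difference of distribution functions, and the quantile effect, a difference of quantile functions (Doksum, 1974; Firpo, 2007; Chernozhukov et al., 2013). It is natural to ask how many covariate directions these richer effects require.

For the mean, sufficient dimension reduction gives a favourable answer. Luo et al. (2019) and Huang and Yang (2020) studied the central mean subspace (Cook and Li, 2002) of the treatment effect. Huang and Yang reduce the dimension twice, first for the two outcome regressions and then for their difference. They noted that the last subspace can be smaller than either of the first two, and they suggested carrying the method over to distributional and quantile effects. Flexible estimators of conditional effects beyond the mean are now available (Kallus and Oprescu, 2023; Jain and Luedtke, 2026), as are transformation models with separate prognostic and predictive coefficients (Wuethrich and Hothorn, 2026). We know of no study of how the subspaces of the two effects constrain each other.

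In this article, we show that a prognostic direction cannot be dropped on both scales unless it acts only where the treatment does not. The reason is that the two effect curves determine the outcome distributions. We give a sharp quantitative form of this fact and show that it can fail without a first moment. We then classify the possible positions of the four central subspaces, with no smoothness assumption beyond continuity. Finally, we show that structural assumptions on the two effects alone suffice to estimate the outcome regressions, at a rate that can correspond to half of their structural dimension.

Several earlier results are related. A difference and a ratio determine two unequal numbers, so two active factors must interact on the additive or the multiplicative scale (VanderWeele and Knol, 2014). That pointwise argument is unavailable here. One effect is indexed by outcome levels and the other by ranks, and the correspondence between them is the unknown. Additivity of quantiles and of distribution functions have been studied as separate assumptions for difference-in-differences (Athey and Imbens, 2006; Roth and Sant'Anna, 2023). Our second-moment calculation extends the comparison of quantile averages and mixtures in Lichtendahl et al. (2013). The closest mathematical precedent is the recovery of a plane set from its horizontal and vertical sections. This is impossible in general (Lorentz, 1949), but possible for the finite polyominoes enclosed by two monotone lattice paths (Del Lungo, 1994). We allow arbitrary monotone curves, which may cross infinitely often and need have no first cell from which to start.

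The main difficulty in the classification is that four subspaces can form infinitely many indecomposable configurations, of unbounded dimension (Gelfand and Ponomarev, 1972). We borrow those authors' device of passing to the space of linear relations among the subspaces. Applying our uniqueness result a second time, now to pairs of covariate directions within one arm, eliminates all but finitely many configurations. Each remaining one is realized by an explicit model.

## 2 Methodology

### 2.1 Preliminaries

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, $Y(0),Y(1)$ the potential outcomes, and $Y=Y(A)$. Write $F_a(y\mid x)$ for the conditional distribution function of $Y(a)$ and $\mu_a(x)$ for its mean. For $0<u<1$, let $Q_a(u\mid x)=\inf\{y:F_a(y\mid x)\ge u\}$. The distributional and quantile effects are
$$
\Delta(y\mid x)=F_0(y\mid x)-F_1(y\mid x),\qquad \delta(u\mid x)=Q_1(u\mid x)-Q_0(u\mid x).
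$$

**Assumption 1.** Given $X$, the treatment is independent of $\{Y(0),Y(1)\}$, and $c_0\le \mathrm{pr}(A=1\mid X)\le1-c_0$ for some $c_0\in(0,1/2]$.

**Assumption 2.** The vector $X$ takes values in a bounded open convex set $\mathcal X$ and has a positive density there. Each $F_a(\cdot\mid x)$ has a finite mean and is weakly continuous in $x$.

All these functions are then identified. The conditional average treatment effect is
$$
\tau(x)=\mu_1(x)-\mu_0(x)=\int\Delta(y\mid x)\,dy=\int_0^1\delta(u\mid x)\,du. \tag{1}
$$

For a map $T$ on $\mathcal X$, call a vector $k$ *inert* if $T(x)=T(x')$ whenever $x-x'$ is a multiple of $k$. The inert vectors form a linear space, because in an open convex set the sum of two directions can be followed in short steps. Its orthogonal complement is the central subspace of $T$, the smallest subspace through whose projection $T$ depends on $x$.

Let $\mathcal S_0,\mathcal S_1,\mathcal S_\Delta,\mathcal S_\delta$ be the central subspaces of the maps sending $x$ to the curves $F_0,F_1,\Delta,\delta$, and let $\mathcal S_\tau$ be that of $\tau$. Their dimensions are $d_0,d_1,d_\Delta,d_\delta,d_\tau$. The target of Huang and Yang (2020) is $\mathcal S_\tau$, and $\mathcal S_\Delta$ is the sum of their subspaces over all bounded transformations of the outcome. All five subspaces lie in the prognostic subspace
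$$
\mathcal S=\mathcal S_0+\mathcal S_1,\qquad r=\dim\mathcal S .
$$

### 2.2 What the two effects determine

We first compare two pairs of distributions $(F_0,F_1)$ and $(F_0',F_1')$, such as those at two covariate values. Primes refer to the second pair. Let $\bar Q$ be the average of the four quantile functions, and put
$$
\bar\delta=\frac{\delta+\delta'}2,\qquad \bar\gamma=\frac{(Q_0'-Q_0)+(Q_1'-Q_1)}2 .
$$
These are the main effects of the treatment and of the covariate on the quantile scale.

**Theorem 1.** *Suppose that the four distributions have finite means.*

*(a) If $\Delta=\Delta'$ and $\delta=\delta'$, then, for $a=0,1$, we have $F_a(y)=F_a'(y)$ whenever $\Delta(y)\ne0$, and $Q_a(u)=Q_a'(u)$ whenever $\delta(u)\neq0$.*

*(b) If the variances are also finite, then for every real $c$,*
$$
\int_0^1|\bar\delta\,\bar\gamma|\,du\le\int|y-c|\,|\Delta-\Delta'|\,dy+\int_0^1|\bar Q-c|\,|\delta-\delta'|\,du. \tag{2}
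$$
*Equality holds for a suitable $c$ in every additive location model with a log-concave error density.*

The distributions may have atoms, gaps and any number of crossings. For outcomes in an interval of length $\ell$, the right side of (2) can be replaced by $(\ell/2)(\|\Delta-\Delta'\|_1+\|\delta-\delta'\|_1)$. Thus the product of the two main effects bounds the total effect modification from below.

The effects cannot reveal a change confined to a range on which the two arms agree. The next assumption excludes such ranges. Its second form suits discrete outcomes.

**Assumption 3.** For each $x$ in a dense subset of $\mathcal X$, either $\delta(u\mid x)\ne0$ for almost every $u$, or $\Delta(y\mid x)\neq0$ for almost every $y$ in a fixed interval containing all possible outcomes.

### 2.3 Dimension reduction on the two scales

Table 1 describes five types of block. A block consists of one, two or three vectors and gives some combinations of them to each of the four subspaces. In types II and III, the four entries may be assigned in any order.

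**Table 1.** Vectors that a block gives to each subspace.

| Type | $\mathcal S_0$ | $\mathcal S_1$ | $\mathcal S_\Delta$ | $\mathcal S_\delta$ |
|---|---|---|---|---|
| I | $\beta$ | $\beta$ | $\beta$ | $\beta$ |
| II, in any order | $\beta$ | $\beta$ | $\beta$ | none |
| III, in any order | $\beta_1$ | $\beta_2$ | $\beta_1,\ \beta_2$ | $\beta_2-\beta_1$ |
| IV | $\beta_1,\ \beta_2$ | $\beta_2,\ \beta_3$ | $\beta_1,\ \beta_3$ | $\beta_2-\beta_1,\ \beta_3-\beta_2$ |
| N | $\beta$ | $\beta$ | none | none |

**Theorem 2.** *Fix $\mathcal X$. Four subspaces of $\mathbb R^p$ equal $(\mathcal S_0,\mathcal S_1,\mathcal S_\Delta,\mathcal S_\delta)$ for some law satisfying Assumptions 1–3 if and only if there are linearly independent vectors, divided into blocks of types I–IV, such that each subspace is spanned by the vectors given to it in Table 1. Without Assumption 3, the same statement holds with type N also allowed.*

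Up to a change of basis, types II and III have four variants each. There are thus ten indecomposable configurations under Assumption 3, and eleven without it.

**Corollary 1.** *Under Assumptions 1–3,*
$$
\mathcal S_\Delta+\mathcal S_\delta=\mathcal S_0+\mathcal S_1,\qquad d_\Delta+d_\delta\ge r+d_\tau, \tag{3}
$$
*and each $Y(a)$ is independent of $A$ given the projection of $X$ on $\mathcal S_\Delta+\mathcal S_\delta$. Integers $0\le d_0,d_1,d_\Delta,d_\delta\le r\le p$ occur as the dimensions if and only if, with $d_+=d_0+d_1+d_\Delta+d_\delta$,*
$$
d_i+d_j\ge r,\qquad d_++d_i\ge3r,\qquad 2d_+\ge5r \tag{4}
$$
*for all distinct $i,j\in\{0,1,\Delta,\delta\}$.*

**Remark 1.** The modifiers of the two effects therefore suffice to remove confounding. The modifiers of the average effect do not, since a constant average effect is compatible with arbitrary confounding.

**Remark 2.** Theorem 2 says more than (3). Four distinct lines in a plane would satisfy (3), but they violate (4). If both arms and both effects follow single-index models, they must share one index.

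### 2.4 Reconstruction and estimation

In this subsection the outcomes lie in $[0,1]$, and $\delta\ge\alpha$ for a constant $\alpha\in(0,1)$. Suppressing $x$, define
$$
\Phi_a(y)=\int_{-\infty}^yF_a(t)\,dt,\qquad G(y)=\int_{-\infty}^y\Delta(t)\,dt,\qquad H(u)=\int_0^u\delta(v)\,dv .
$$
Then $F_a$ is the right derivative of $\Phi_a$, and $\mu_a=1-\Phi_a(1)$.

**Theorem 3.** *We have $\Phi_0(y)=0$ for $y\le0$, and, for every $y$,*
$$
\Phi_1(y)=\sup_{0\le u\le1}\ \inf_{z\le y-\alpha}\{\Phi_0(z)+(y-z)u-H(u)\},\qquad \Phi_0(y)=\Phi_1(y)+G(y). \tag{5}
$$
*These equations recover both distributions in $\lceil1/\alpha\rceil$ steps. For any two such pairs of distributions,*
$$
\max_{a=0,1}\|\Phi_a-\Phi_a'\|_\infty\le\lceil1/\alpha\rceil\,(\|G-G'\|_\infty+\|H-H'\|_\infty). \tag{6}
$$
*The factor $\lceil1/\alpha\rceil$ cannot be replaced by any number below $1/\alpha-1$.*

Only the integrated effects appear in (6), and this leads to a sharp rate. Let $\mathcal X$ be the open unit ball, and fix $1\le d\le p$, $s>0$ and $\Lambda\ge2$. Let $\mathcal P$ consist of the laws that satisfy Assumptions 1–2 and the following conditions:

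- The outcomes lie in $[0,1]$, and $\delta(u\mid x)\ge\alpha$ for all $u$ and $x$.
- Both $d_\Delta$ and $d_\delta$ are at most $d$. The two subspaces are unknown.
- For all $y$ and $u$, the functions $\Delta(y\mid\cdot)$ and $\delta(u\mid\cdot)$ have Hölder norm of order $s$ at most $\Lambda$.

No index structure or Hölder condition is imposed on $\mu_0$, $\mu_1$ or the propensity score. Given $n$ independent observations, we estimate $\mu_a$ in two steps.

**Step 1.** Consider the functions $\mu_a$ that (5) produces from the effects of laws in $\mathcal P$. Choose a smallest set $\mathcal N_a$ of $[0,1]$-valued functions that approximates all of them uniformly to within $n^{-s/(2s+d)}$.

**Step 2.** Let $\widehat\mu_a$ minimize $\sum_{i=1}^n1(A_i=a)\{Y_i-f(X_i)\}^2$ over $f\in\mathcal N_a$.

**Theorem 4.** *Suppose that $0<s<d$. Then*
$$
\sup_{P\in\mathcal P}\ \sum_{a=0}^1\mathrm E\int(\widehat\mu_a-\mu_a)^2\,dP_X\le Cn^{-2s/(2s+d)},
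$$
*and every estimator has worst-case risk at least $C^{-1}n^{-2s/(2s+d)}$. Here $C$ depends only on $p,d,s,\Lambda,\alpha$ and $c_0$.*

**Remark 3.** In $\mathcal P$, the central mean subspace of $\mu_a$ can have dimension $2d$, and $\mu_a$ need not be additive in the two groups of indices; see §3.2. A first stage that uses only the subspace and smoothness of $\mu_a$ faces the minimax rate $n^{-2s/(2s+2d)}$ (Stone, 1982). Using the structure of the effects halves the dimension in this exponent.

## 3 Analytic examples

### 3.1 Location models

Suppose that treatment shifts each conditional distribution, so that $\delta(u\mid x)=\tau(x)$, and that $\tau\neq0$ on a dense set. Then $\mathcal S_\delta=\mathcal S_\tau\subseteq\mathcal S_\Delta$, and (3) gives $\mathcal S_\Delta=\mathcal S$. Hence no second reduction is possible for the distributional effect, whatever the error distribution.

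Example 1 of Huang and Yang (2020) has this form, with one block of type I and one of type II. Their simulation model M1, with $\mu_0=x_1-x_2$ and $\mu_1=2x_1+x_3$, is a single block of type III. It attains $2d_+=5r$.

### 3.2 Outcome regressions with twice as many indices

Let $\varphi$ be a smooth density that is positive exactly on $(0,5)$, and let $b$ be a smooth density supported in $[2,3]$. For $p\ge 2d$ and small $\epsilon>0$, put
$$
t=\epsilon\sum_{j=1}^dx_j^2,\qquad m=\epsilon\sum_{j=d+1}^{2d}x_j^2,
$$
and give $Y(a)$ the conditional density
$$
\{\tfrac12\varphi(y-t-a)+m\,b(y-t)\}+\{\tfrac12\varphi(y-8-a)-m\,b(y-8)\}.
$$

The terms in $m$ cancel from $\Delta$. Changing $t$ translates the first cluster, which has mass $1/2+m$ in both arms, and so leaves $\delta$ unchanged. Moreover, $\delta=1$ near the ends of each cluster. Elsewhere the densities are positive, so $\delta$ is smooth in $(u,m)$, and it equals $1$ at $m=0$.

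After the outcome is divided by $14$, the model therefore belongs to $\mathcal P$ with $\alpha=1/28$ when $\epsilon$ is small. On the original scale,
$$
\mu_0(x)=\text{constant}+t/2-8m+mt .
$$
This function is not additive in $(t,m)$, and its central mean subspace has dimension $2d$.

### 3.3 Heavy tails and other scales

The first moment in Theorem 1(a) cannot be replaced by all moments of order below one. For integers $k$, let $b_k=3\cdot2^{|k|}$, and define $e_0=0$ and $e_{k+1}=e_k+b_{k-1}+b_k$. Let $\mathrm{pr}(N=k)=1/b_k$, and let $U,U'$ be uniform on $(0,1)$, with all three variables independent. In stratum $j\in\{0,1\}$, put
$$
Y(0)=e_N+b_{N-1}U+jb_N,\qquad Y(1)=e_{N+1}+b_{N+1}U+jb_N .
$$

Both outcomes increase in the lexicographic order of $(N,U)$. The quantile effect is therefore $b_{N-1}(1-U)+b_N+b_{N+1}U$, which is positive and free of $j$. On $[e_k,e_{k+1}]$, passing from $j=0$ to $j=1$ lowers the distribution function of each arm by the density of $e_k+b_{k-1}U+b_kU'$. Thus $\Delta$ is also free of $j$. Yet every quantile of both arms changes with $j$, and $\mathrm{pr}\{|Y(a)|>y\}=O(1/y)$.

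The scale also matters. If the four distribution functions are everywhere positive, Theorem 1(a) remains true with the risk ratio $F_0/F_1$ in place of the difference; see §S3.1. It fails for the odds ratio. With $Y(a)=a+x+\varepsilon$ and standard logistic $\varepsilon$, the log odds ratio and the quantile effect both equal $1$ for every $x$.

## 4 Discussion

Double dimension reduction can simplify either effect, but by (3) the two subspaces together retain every prognostic direction. Several problems remain. First, the estimator in Theorem 4 searches a very large finite set, and a practical version based on (5) is needed. Second, we have not determined the rate when $s\ge d$ or when the quantile effect can vanish or change sign. Third, Theorem 1 applies to each pair of levels of a multivalued treatment, but the joint classification of all the resulting subspaces is open.

# Supplementary material

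## S1 Additional Notation and Cited Results

For $i\in\{0,1,\Delta,\delta\}$, let $K_i$ be the orthogonal complement of $\mathcal S_i$ within $\mathcal S$. Any two of $F_0,F_1,\Delta,\delta$, other than the pair $(\Delta,\delta)$, determine all four by addition and inversion. Hence
$$
K_i\cap K_j=\{0\}\qquad(i\ne j,\ \{i,j\}\neq\{\Delta,\delta\}). \tag{S1}
$$
Define the space of relations and four of its subspaces by
$$
R=\Big\{\rho\in K_0\times K_1\times K_\Delta\times K_\delta:\ \sum_i\rho_i=0\Big\},\qquad R_i=\{\rho\in R:\rho_i=0\}.
$$

We use the following standard facts.

**F1.** For a distribution on $[0,1]$, let $\Phi(y)=\int_{-\infty}^yF$ and $L(u)=\int_0^uQ$. Then $\Phi(y)=\sup_{0\le u\le1}\{yu-L(u)\}$ and $L(u)=\sup_z\{zu-\Phi(z)\}$ (Ogryczak and Ruszczyński, 2002).

**F2.** For every $\eta>0$, a Hölder ball of order $s$ on the unit ball of $\mathbb R^d$ has a uniform $\eta$-net of logarithmic size at most $C\eta^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

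**F3.** Suppose that a response and the members of a fixed finite class $\mathcal N$ are bounded by $1$. The least squares estimator over $\mathcal N$ of the regression function $f$ satisfies
$$
\mathrm E\|\widehat f-f\|^2\le2\min_{g\in\mathcal N}\|g-f\|^2+C(1+\log|\mathcal N|)/n
$$
in the $L^2$ norm of the design (Györfi et al., 2002, Theorem 7.1).

**F4.** Suppose that laws indexed by $\{0,1\}^J$ have Kullback–Leibler divergence at most $1$ between neighbouring indices. Every estimator of the index then has worst-case expected Hamming error at least a universal positive multiple of $J$ (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).

## S2 Preliminary Lemmas

For a table of distribution functions $F_{ij}$ $(i,j=0,1)$ with quantile functions $Q_{ij}$, let $\bar Q$ be the average of the $Q_{ij}$. Put
$$
I_F=F_{00}+F_{11}-F_{01}-F_{10},\qquad I_Q=Q_{00}+Q_{11}-Q_{01}-Q_{10},
$$
$$
M_1=\tfrac12(Q_{10}+Q_{11}-Q_{00}-Q_{01}),\qquad M_2=\tfrac12(Q_{01}+Q_{11}-Q_{00}-Q_{10}).
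$$

**Lemma S1.** *Suppose that the four means are finite.*

*(a) If $I_F\equiv0$ and $I_Q\equiv0$, then*
$$
(F_{10}-F_{00})(F_{01}-F_{00})\equiv0,\qquad (Q_{10}-Q_{00})(Q_{01}-Q_{00})\equiv0 .
$$

*(b) If the variances are finite, then for every $c$,*
$$
\int_0^1|M_1M_2|\,du\le\int|y-c|\,|I_F|\,dy+\int_0^1|\bar Q-c|\,|I_Q|\,du .
$$

*Proof.* Let $\xi_-\le\xi_+$ be the pointwise minimum and maximum of $Q_{00},Q_{11}$, and let $\zeta_-\le\zeta_+$ be those of $Q_{01},Q_{10}$. Since $Q(u)\le y$ is equivalent to $u\le F(y)$, these are again quantile functions. Their distribution functions are $F_{\xi_-}=\max(F_{00},F_{11})$ and $F_{\xi_+}=\min(F_{00},F_{11})$, and similarly for $\zeta_\pm$. Put
$$
w_\pm=|\xi_\pm-\zeta_\pm|,\qquad m_\pm=\tfrac12(\xi_\pm+\zeta_\pm),\qquad h_\pm=|F_{\xi_\pm}-F_{\zeta_\pm}| .
$$

Sorting preserves sums, so $(\xi_+-\zeta_+)+(\xi_--\zeta_-)=I_Q$, and likewise for $I_F$. Thus
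$$
|w_+-w_-|\le|I_Q|,\qquad |h_+-h_-|\le|I_F|,\qquad \tfrac12(m_++m_-)=\bar Q. \tag{S2}
$$
Also $\xi_+-\xi_-=|M_1+M_2|$ and $\zeta_+-\zeta_-=|M_1-M_2|$. Adding and subtracting these identities gives
$$
m_+-m_-=\max(|M_1|,|M_2|),\qquad \tfrac12(w_++w_-)\ge\min(|M_1|,|M_2|). \tag{S3}
$$
Fubini's theorem on the region between the graphs of $\xi_\pm$ and $\zeta_\pm$ gives, for any $\phi$ integrable over that region,
$$
\int\phi(y)h_\pm(y)\,dy=\int_0^1\int_{-w_\pm/2}^{w_\pm/2}\phi(m_\pm+t)\,dt\,du. \tag{S4}
$$

For (b), take $\phi(y)=y-c$, which is integrable because the variances are finite. Subtracting the two identities yields
$$
\int(y-c)(h_+-h_-)\,dy=\int_0^1\Big\{\frac{w_++w_-}2(m_+-m_-)+(w_+-w_-)(\bar Q-c)\Big\}du .
$$
By (S3), the first term in braces is at least $|M_1M_2|$. Now apply (S2).

For (a), (S2) gives $h_+=h_-$ and $w_+=w_-=w$, say. If $w(u)>0$, then $m_-(u)<m_+(u)$. Otherwise $M_1=M_2=I_Q=0$ at $u$, and all four quantiles would coincide. Take $\phi(y)=1(y>y_0)$, which is integrable because the means are finite. Subtraction in (S4) gives
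$$
\int_0^1\int_{-w/2}^{w/2}1(m_-+t\le y_0<m_++t)\,dt\,du=0 .
$$
The inner integral is positive when $w(u)>0$ and $m_-(u)<y_0<m_+(u)$. Letting $y_0$ run through the rationals shows that $w=0$ almost everywhere, and hence everywhere by left continuity.

Thus $\xi_\pm=\zeta_\pm$. At each $u$, the value $Q_{00}$ therefore equals $Q_{01}$ or $Q_{10}$. At each $y$, the value $F_{00}$ equals $F_{01}$ or $F_{10}$. ∎

**Lemma S2.** *Suppose that Assumption 2 holds. Let $a\in\{0,1\}$, $k\in K_0+K_1$ and $l\in(K_a+K_\Delta)\cap(K_a+K_\delta)$. For all $x$ in a given compact subset of $\mathcal X$ and all sufficiently small $|\lambda|$,*
$$
\{F_a(y\mid x+\lambda k)-F_a(y\mid x)\}\{F_a(y\mid x+\lambda l)-F_a(y\mid x)\}=0
$$
*for every $y$. The same holds for $Q_a$ at every $u$.*

*Proof.* By symmetry take $a=0$. Absorb $\lambda$ into $k$ and $l$, so that all points below lie in $\mathcal X$. Write $k=k_0+k_1$ and $l=l_0+l_\Delta$, with each term in the indicated space. For $i,j\in\{0,1\}$,
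$$
F_0(\cdot\mid x+ik+jl)=F_0(\cdot\mid x+ik_1+jl_\Delta)=F_1(\cdot\mid x+jl_\Delta)+\Delta(\cdot\mid x+ik_1).
$$
This table is additive in $i$ and $j$, so $I_F\equiv0$. Decomposing $l$ in $K_0+K_\delta$ and using $Q_0=Q_1-\delta$ gives $I_Q\equiv0$ for the same table. Apply Lemma S1(a). ∎

**Lemma S3.** *Under Assumption 2, the sum of the three spaces $R_0+R_1$, $R_\Delta$ and $R_\delta$ is direct.*

*Proof.* Suppose that $\rho^0+\rho^1+\rho^\Delta+\rho^\delta=0$ with $\rho^i\in R_i$. Put
$$
k=-\rho^\delta_\Delta,\qquad v_0=\rho^1_\Delta,\qquad v_1=\rho^0_\Delta .
$$
All three vectors lie in $K_\Delta$, and $k=v_0+v_1$. Each $\rho^i$ is a relation with zero $i$th component. Therefore $k\in K_0+K_1$, and $v_a\in K_a+K_\delta$ for $a=0,1$.

Fix $x$ and a small $\lambda$. Suppose that $F_0(y\mid x+\lambda k)\ne F_0(y\mid x)$ for some $y$. Since $k\in K_\Delta$, the same inequality holds for $F_1$. Apply Lemma S2 to arm $0$ at $x$ with $(k,v_0)$, and to arm $1$ at $x+\lambda k$ with $(-k,-v_1)$. This gives
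$$
F_0(y\mid x+\lambda v_0)=F_0(y\mid x),\qquad F_1(y\mid x+\lambda v_0)=F_1(y\mid x+\lambda k).
$$
The second equality also holds for $F_0$, because $k-v_0\in K_\Delta$. Together they contradict the supposition.

Hence $F_0$ is locally constant, and therefore constant, on every segment parallel to $k$. Thus $k\in K_0\cap K_\Delta=\{0\}$. The relation $\rho^\delta$ now involves only $K_0$ and $K_1$, so it vanishes by (S1).

Interchanging $\Delta$ with $\delta$, and distribution functions with quantile functions, gives $\rho^\Delta=0$. ∎

## S3 Proofs of the Main Results

### S3.1 Proof of Theorem 1

Apply Lemma S1 with $F_{a0}=F_a$ and $F_{a1}=F_a'$. Then $|I_F|=|\Delta-\Delta'|$, $|I_Q|=|\delta-\delta'|$, $M_1=\bar\delta$ and $M_2=\bar\gamma$. This proves (a) and (2).

For the equality case, let $F_{ij}$ be the law of $\varepsilon+i\alpha+j\gamma$, where $\varepsilon$ has a log-concave density. Then $I_Q=0$ and
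$$
\int_{-\infty}^yI_F(t)\,dt=\alpha\gamma\,g(y), \tag{S5}
$$
where $g$ is the density of $\varepsilon+\alpha U+\gamma U'$, with independent uniform $U,U'$. The density $g$ is log-concave and hence unimodal. With $c$ at a mode, integration by parts gives $\int|y-c|\,|I_F|\,dy=|\alpha\gamma|$, which is the left side of (2). ∎

For the risk ratio statement in §3.3, repeat the proof of Lemma S1(a) with $du/u$ in place of $du$ and with $h_\pm=|\log F_{\xi_\pm}-\log F_{\zeta_\pm}|$. Equal risk ratios give $h_+=h_-$. Both sides of (S4) are finite for $\phi=1(\cdot>y_0)$, because the distribution functions are bounded away from zero on $(y_0,\infty)$. The rest of the argument is unchanged.

### S3.2 Proof of Theorem 2

*Necessity.* Choose a basis of $R_0\cap R_1$ and extend it separately to bases of $R_0$ and $R_1$. Adjoin bases of $R_\Delta$ and $R_\delta$. By Lemma S3 the resulting set is independent, so it extends to a basis $\mathcal B$ of $R$. Each $R_i$ is spanned by $\mathcal B\cap R_i$.

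The map $\rho\mapsto\rho_i$ has kernel $R_i$. The vectors $\rho_i$, for $\rho\in\mathcal B\setminus R_i$, are therefore independent in $K_i$. Complete them to a basis of $K_i$, and call the added vectors *free*.

List the four bases together. The linear relations in this list correspond exactly to $R$. They are thus generated by the equations $\sum_i\rho_i=0$, for $\rho\in\mathcal B$, which involve disjoint groups of entries. Deleting one entry from each group leaves a basis of $\sum_iK_i$. Extend it to a basis of $\mathcal S$.

This splits $\mathcal S$ and all the $K_i$ simultaneously into summands of the following kinds:

- A vector added at the last step spans a line that meets every $K_i$ trivially.
- A free vector spans a line contained in exactly one $K_i$.
- A group of two spans a line contained in two of the $K_i$. By (S1), they are $K_\Delta$ and $K_\delta$.
- A group of three has the form $e_1,e_2,-e_1-e_2$, with one vector in each of three $K_i$.
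- A group of four has the form $e_1,e_2,e_3,-e_1-e_2-e_3$, with one vector in each $K_i$.

Pass to the dual basis of $\mathcal S$ and take orthogonal complements. These five cases give types I, II, N, III and IV, respectively.

Now impose Assumption 3, and let $k\in K_\Delta\cap K_\delta$. For $x$ in the dense set and $x+\lambda k\in\mathcal X$, Theorem 1(a) gives $F_a(\cdot\mid x+\lambda k)=F_a(\cdot\mid x)$ for both $a$. Continuity extends this to all $x$. Hence $k\in K_0\cap K_1=\{0\}$, and type N is absent.

*Sufficiency.* For a block with vectors $\beta_j$, put $t_j=\epsilon\beta_j^{\mathrm T}x$, with $\epsilon>0$ so small that $|t_j|<1/4$ on $\mathcal X$. Let $U$ be uniform on $(0,1)$. In each model below, each of the four curves is a one-to-one function of the indices stated for it.

For type IV, let $Y(0)$ be an equal mixture of $t_1+U$ and $2+t_2+U$. Let $Y(1)$ be an equal mixture of $2+t_2+U$ and $4+t_3+U$. Then $F_0$, $F_1$ and $\Delta$ correspond to $(t_1,t_2)$, $(t_2,t_3)$ and $(t_1,t_3)$. The quantile effect is $2+t_2-t_1$ below the median and $2+t_3-t_2$ above it.

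In this model, set $(t_1,t_2,t_3)$ equal to $(0,0,t)$, $(t,0,0)$, $(0,t,0)$ or $(t,t,t)$. These choices give the four variants of type II. The choice $(t,0,t)$ gives type I.

For type III, any three distinct lines in a plane are equivalent under a change of basis. It therefore matters only which subspace receives the plane.

- If it is $\mathcal S_\Delta$, take $Y(0)=t_1+U$ and $Y(1)=2+t_2+U$.

- If it is $\mathcal S_\delta$, take $F_0(y)=y+(\frac12+t_1)y(1-y)$ and $F_1(y)=y+t_2y(1-y)$ on $[0,1]$. Then $\Delta$ corresponds to $t_2-t_1$, and $\delta>0$. By (1), $\delta$ determines $t_2-t_1$ and hence $\Delta$. By Theorem 1(a), it determines both $t_1$ and $t_2$.

- If it is $\mathcal S_1$, take the densities
$$
f_0(y)=\tfrac14\,1(|y-t_1|<2),\qquad f_1(y)=f_0(y)+\tfrac18\{1(3<|y-t_2|<4)-1(|y-t_2|<1)\}.
$$
Then $F_0$, $\Delta$ and $F_1$ correspond to $t_1$, $t_2$ and $(t_1,t_2)$. A common shift of $t_1,t_2$ leaves $\delta$ unchanged, and $\delta(0+)=t_2-t_1-2$. The quantile effect vanishes only at $u=F_0(t_2)$.

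- If it is $\mathcal S_0$, exchange the arms in the preceding model.

For type N, give both arms the law of $t+U$.

All these distributions are supported in $(-6,6)$. Given $J\ge1$ blocks with distribution functions $F_a^{(j)}$, define
$$
F_a(y\mid x)=J^{-1}\sum_{j=1}^JF_a^{(j)}(y-12j\mid x).
$$
The shifted supports are disjoint, so
$$
Q_a(u\mid x)=12j+Q_a^{(j)}(Ju-j+1\mid x),\qquad (j-1)/J<u<j/J .
$$
Each of the four curves thus determines, and is determined by, its $J$ blockwise counterparts. Its central subspace is the sum of theirs.

Take $X$ uniform on $\mathcal X$ and randomize the treatment with probability $1/2$. Assumptions 1–2 then hold. If no block has type N, then $\delta(\cdot\mid x)\ne0$ almost everywhere for every $x$, so Assumption 3 holds too. If there are no blocks, take $Y(a)=a+U$. ∎

### S3.3 Proof of Corollary 1

The equality in (3) holds in every block of types I–IV. By (1), $\mathcal S_\tau\subseteq\mathcal S_\Delta\cap\mathcal S_\delta$, which gives the inequality. The law of $Y(a)$ given $(A,X)$ depends only on the projection of $X$ on $\mathcal S$, which gives the conditional independence.

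Put $k_i=r-d_i$ and $\kappa=\sum_ik_i$. Then (4) reads
$$
k_i+k_j\le r,\qquad \kappa+k_i\le2r,\qquad 2\kappa\le3r. \tag{S6}
$$
Up to order, types I–IV contribute $(1;0,0,0,0)$, $(1;1,0,0,0)$, $(2;1,1,1,0)$ and $(3;1,1,1,1)$ to $(r;k_0,k_1,k_\Delta,k_\delta)$. Each satisfies (S6), so (4) is necessary.

Conversely, suppose that (S6) holds. If $\kappa\le r$, use $k_i$ blocks of type II that omit $\mathcal S_i$, for each $i$, together with $r-\kappa$ blocks of type I.

Otherwise put $m=\kappa-r>0$. The inequalities (S6) become $\kappa-k_i-k_j\ge m$, $\kappa-k_i\ge2m$ and $\kappa\ge3m$. Considering how many of the $k_i$ exceed $m$, we obtain $\sum_i\min(k_i,m)\ge3m$. Choose integers $0\le q_i\le\min(k_i,m)$ with sum $3m$.

For each $i$, use $m-q_i$ blocks of type III that give the plane to $\mathcal S_i$, and $k_i-q_i$ blocks of type II that omit $\mathcal S_i$. There are $m$ blocks of type III in all. The codimension of $\mathcal S_i$ is $q_i+(k_i-q_i)=k_i$, and the total dimension is $2m+\kappa-3m=r$. ∎

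### S3.4 Proof of Theorem 3

Let $L_a(u)=\int_0^uQ_a$, so that $H=L_1-L_0$ and $G=\Phi_0-\Phi_1$. Fix $y$, let $V(u)$ be the infimum in (5), and put $u_0=F_0(y-\alpha)$.

By F1, the infimum over all real $z$ equals $yu-L_1(u)$. Hence $\sup_uV(u)\ge\Phi_1(y)$.

For the reverse inequality, note that the convex function $z\mapsto\Phi_0(z)-zu$ has right derivative $F_0(z)-u$. If $u\le u_0$, it is nondecreasing on $[y-\alpha,\infty)$. The constraint on $z$ then has no effect, and $V(u)=yu-L_1(u)\le\Phi_1(y)$. If $u\ge u_0$, it is nonincreasing on $(-\infty,y-\alpha]$, so
$$
V(u)=\Phi_0(y-\alpha)+\alpha u-H(u).
$$
This expression is nonincreasing in $u$, because $\delta\ge\alpha$. Thus $V(u)\le V(u_0)\le\Phi_1(y)$, which proves (5).

Let $e_k=\sup_{y\le k\alpha}|\Phi_0(y)-\Phi_0'(y)|$, so that $e_0=0$. Suprema and infima do not increase uniform distances. Therefore (5) gives
$$
\sup_{y\le k\alpha}|\Phi_1-\Phi_1'|\le e_{k-1}+\|H-H'\|_\infty,\qquad e_k\le e_{k-1}+\|G-G'\|_\infty+\|H-H'\|_\infty .
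$$
Each $\Phi_a-\Phi_a'$ is constant on $[1,\infty)$, so taking $k=\lceil1/\alpha\rceil$ proves (6).

Finally, take $\varepsilon$ uniform on $(0,1-\alpha-\gamma)$ in (S5), with $\gamma>0$ small. The means differ by $\gamma$, while $H=H'$ and $\|G-G'\|_\infty\le\alpha\gamma/(1-\alpha-\gamma)$. Letting $\gamma\to0$ proves the last assertion. ∎

### S3.5 Proof of Theorem 4

*Upper bound.* Fix $0<\eta<1$. We first cover the functions $(y,x)\mapsto G(y\mid x)$ that arise in $\mathcal P$. Choose a $p\times d$ matrix $B$ with orthonormal columns whose span contains $\mathcal S_\Delta$. Then, for $0\le y\le1$,
$$
G(y\mid x)=g(y,B^{\mathrm T}x),\qquad g(y,z)=\int_0^y\Delta(t\mid Bz)\,dt .
$$

For a dyadic interval $I\subseteq[0,1]$ of length $2^{-j}$, the average $z\mapsto2^j\int_I\Delta(t\mid Bz)\,dt$ lies in a fixed Hölder ball on the unit ball of $\mathbb R^d$. Use F2 to approximate it to within $2^j\eta/(j+1)^2$, taking the zero function once this tolerance exceeds $1$.

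Every interval $[0,y)$ is a disjoint union of at most one dyadic interval of each length. Summing the approximations, each multiplied by $2^{-j}$, therefore recovers $g$ uniformly to within $\eta\sum_{j\ge0}(j+1)^{-2}\le2\eta$. The logarithm of the number of choices is at most
$$
C\sum_{j\ge0}2^j\Big\{\frac{2^j\eta}{(j+1)^2}\Big\}^{-d/s}\le C'\eta^{-d/s},
$$
where the series converges because $d>s$.

The function $g$ is Hölder of order $\min(s,1)$ in $z$, uniformly in $y$. At a further cost of $\eta$, we may thus replace $B^{\mathrm T}x$ by $\widetilde B^{\mathrm T}x$, where $\widetilde B$ belongs to a net of orthonormal matrices of logarithmic size $O\{\log(2/\eta)\}$. Hence the functions $G$ have a uniform $3\eta$-net of logarithmic size $O(\eta^{-d/s})$. The same argument applies to the functions $H$.

Suppose that two laws in $\mathcal P$ share a net element for $G$ and one for $H$. Applying (6) at each $x$ shows that their regressions $\mu_a$ differ uniformly by at most $12\lceil1/\alpha\rceil\eta$. Taking $\eta$ to be a small multiple of $n^{-s/(2s+d)}$ gives $\log|\mathcal N_a|\le Cn^{d/(2s+d)}$.

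Apply F3 to the response $1(A=a)Y$, the design $(A,X)$ and the candidates $1(A=a)f(X)$ with $f\in\mathcal N_a$. By Assumption 1, the resulting squared norm is at least $c_0\int(\widehat\mu_a-\mu_a)^2dP_X$. The upper bound follows.

*Lower bound.* Let $X$ be uniform, randomize the treatment with probability $1/2$, and put $z=(x_1,\ldots,x_d)$. Let $Y(1)=1$ and $Y(0)=(1-\alpha)W$, where $W$ has conditional distribution function $w+\theta(z)w(1-w)$ on $[0,1]$ and $|\theta|\le1/2$. Then
$$
\delta\ge\alpha,\qquad \mu_0=(1-\alpha)(1/2-\theta/6).
$$

The effect $\Delta$ is affine in $\theta$ with bounded coefficients. The quantile function of $W$ is
$$
\frac{2u}{1+\theta+\{(1+\theta)^2-4\theta u\}^{1/2}},
$$
which is smooth in $(u,\theta)$ on $[0,1]\times[-1/2,1/2]$. The law therefore belongs to $\mathcal P$ whenever $\theta$ lies in a sufficiently small Hölder ball of order $s$. The density of $W$ is at least $1/2$, so the conditional Kullback–Leibler divergence between two values $\theta_1,\theta_2$ is at most $(\theta_1-\theta_2)^2$.

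Put $h=n^{-1/(2s+d)}$. For a fixed smooth bump $\psi$ and a small constant $\epsilon$, take
$$
\theta_\omega(z)=\epsilon h^s\sum_{j=1}^J\omega_j\psi\{(z-z_j)/h\},\qquad \omega\in\{0,1\}^J,
$$
with $J\asymp h^{-d}$ disjoint bumps inside $\{|z|<1/2\}$. Neighbouring indices have $n$-sample divergence at most $C\epsilon^2nh^{2s+d}\le1$.

Given any estimator of $\mu_0$, estimate each $\omega_j$ by the nearer of the two candidate functions on the support of bump $j$. Each error contributes at least a constant multiple of $h^{2s+d}$ to the integrated squared error. By F4, the worst-case risk is at least a constant multiple of $Jh^{2s+d}\asymp n^{-2s/(2s+d)}$. ∎
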